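\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\loss}{\mathcal L}
\newcommand{\Lzo}{\mathcal L_{0/1}}
\newcommand{\CN}{\mathcal N}
\newcommand{\CF}{\mathcal F}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Cov}{Cov}

\title{Weak-to-Strong Generalization in Linear Models\\ at Every Confidence and Without Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geng, Hansen and Li proved that a linear classifier can improve by logistic finetuning on the labels of a weaker linear classifier. Their theorem needs approximately elliptical data, and its guaranteed gain decays quadratically in the norm of the student. They conjectured that the decay is unnecessary. We prove this conjecture, with any batch size. For nearly spherical data, and for random models on a broad class of isotropic distributions that includes the hypercube, we also find the exact gain. For random models it is asymptotically the best that any procedure with access to both models can achieve. We then drop the distributional assumption. For \emph{every} distribution with a finite second moment, if the target, student and teacher come from a correlated Gaussian ensemble whose errors are not too aligned, one finetuning step lowers the expected zero-one loss by an explicit amount that does not depend on the student's norm. On Gaussian data this amount has the optimal order in the number of pseudo-labels.
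\end{abstract}

\section{Introduction}

A pretrained model sometimes becomes more accurate when it is trained to imitate a less accurate one. Burns et al.~\cite{burns} brought attention to this effect, \emph{weak-to-strong generalization}, through experiments on language models. Most theoretical accounts rely on a student that is more expressive than its teacher. Geng, Hansen and Li~\cite{ghl} showed that the effect is already present when both models are linear classifiers on the same features.

Their theorem has two restrictions. The guaranteed gain tends to zero as the student becomes confident, although their simulations show no such decay. Also, the data must be close to elliptically symmetric, in an almost-sure sense that excludes even the uniform distribution on the hypercube. They leave both points open. This leads us to ask:
\begin{center}
\emph{How much can a student gain from a weaker teacher, and does a gain really require\\ an unconfident student or symmetric data?}
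\end{center}
We study the same training process as \cite{ghl}. Write $\sigma(y)=1/(1+e^{-y})$, and set $\sgn 0=1$.

\begin{definition}[Supervised finetuning, SFT]\label{def:sft}
Fix a distribution $\mu$ on $\R^d$ and nonzero vectors $\theta^*$ (target), $\theta_0$ (student) and $\psi$ (teacher). Put $\Lzo(\theta)=\Pr_{x\sim\mu}[\sgn\theta^\top x\ne\sgn{\theta^*}^\top x]$. SFT with step size $\eta$, batch size $B$ and $T$ steps starts from $\hat\theta_0=\theta_0$ and sets
\[
\hat\theta_{t+1}=\hat\theta_t-\eta g_t,\qquad g_t=\frac1B\sum_{i=1}^B\Big(\sigma(\hat\theta_t^\top x_i^{(t)})-\ind[\psi^\top x_i^{(t)}\ge0]\Big)x_i^{(t)},
\]
where the $x_i^{(t)}$ are independent draws from $\mu$. We call $\tau=\eta T$ the horizon, and $n=TB$ is the number of pseudo-labels.
\end{definition}

An inverse temperature $\beta$ is absorbed by the substitution $(\theta,\eta)\mapsto(\beta\theta,\beta^2\eta)$. Our gains do not depend on $\|\theta_0\|$, so they hold at every temperature.

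\begin{theorem}[informal, see Theorems~\ref{thm:iso}--\ref{thm:limits} and~\ref{thm:general}]
Let $a,b,\gamma$ be the student--target, teacher--target and student--teacher correlations. The following hold for every value of $\|\theta_0\|$. In the last two, assume $0\le a\gamma<b\le a$.
\begin{enumerate}
\item \textbf{Confidence is irrelevant.} Under the hypotheses of the isotropic theorem of \cite{ghl}, with signal parameter $\rho>0$, SFT gains $\Omega(\rho^2)$ in cosine similarity from $O(d/\rho^2)$ pseudo-labels. A norm-free gain also holds for general covariance under their density assumption.
\item \textbf{The gain has an exact value.} On nearly spherical data, early-stopped SFT raises the correlation with the target from $a$ to nearly
\[
\sqrt{a^2+\frac{(b-a\gamma)^2}{1-\gamma^2}} .
\]
For random models it reaches the corresponding zero-one loss on many non-elliptical distributions, and no procedure can do better.
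\item \textbf{A gain needs no symmetry.} For random models and any $\mu$ with a finite second moment, one SFT step lowers the expected zero-one loss by $\Omega\big((b-a\gamma)^2\,\Gamma_n\big)$, for an explicit $\Gamma_n=\Gamma_n(\mu)>0$. For unit-norm features with $\Sigma=\E xx^\top$, it equals $\tr(\Sigma^2)/(\|\Sigma\|+1/n)$.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the earlier bound.}
The gain in \cite{ghl} has order $\rho^2/(1+\|\theta_0\|)^2$. Their stated failure probability is small once \emph{each} batch has size at least of order $d(1+\|\theta_0\|)^2/\rho^4$. Item~1 removes the norm from both quantities and allows $B=1$. Items~2 and~3 reach distributions to which their theorem does not apply.

\paragraph{Why confidence does not matter.}
For spherical data the negative population gradient is $c\psi-m\theta/\|\theta\|$, with scalars $c$ and $m$. The second term is radial. So the direction of the student follows the great circle toward the teacher, and the norm only sets the speed. The difficulty is that a confident student needs a horizon of order $\|\theta_0\|$. Over that horizon a Gr\"onwall estimate loses a factor exponential in $\|\theta_0\|$, and the iterates leave the only plane along which symmetry is assumed. We use convexity in place of smoothness. Errors then accumulate linearly, and symmetry is needed only along a reference path that we choose.

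\paragraph{Why symmetry does not matter.}
Fix a test direction $u$ and move the teacher along $u$. Every training point $x_i$ whose pseudo-label flips acquires the label $\sgn u^\top x_i$, and so pushes the student's score at $u$ upward. Hence the prediction at $u$ after one step is a monotone function of the teacher's score at $u$, \emph{for every training set}. A short step changes predictions only where the student was nearly undecided. At such points the teacher's score is positively correlated with the truth exactly when $b>a\gamma$.

\subsection{Related Work}

The closest work is \cite{ghl}. We take from it the model, the notion of approximate ellipticity, and the first-order computation at $\theta_0$, which builds on \cite{delta}. For explanations based on differences in capacity or regularization, see \cite{charikar,wu,medvedev,moniri}. Yao et al.~\cite{yao} study a warm-started single-index student with square loss and spiked Gaussian inputs, including a population flow that passes a point better than both of its endpoints. Their iterates stay on the unit sphere, so confidence plays no role. Students that temporarily outperform imperfect teachers appeared earlier in the statistical mechanics of online learning \cite{miyoshi,utsumi}. The value in Item~2 is that of the best linear combination of two predictors, in the spirit of \cite{bates}. Our contribution there is that SFT on hard labels attains it, uniformly in the norm and beyond symmetric data.

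Several of our tools are known. Lemma~\ref{lem:track} adapts the stability argument for SGD on nonsmooth convex losses of Bassily et al.~\cite{bassily}. Lemma~\ref{lem:hermite} is a standard Hermite computation; see \cite{daniely}. The approximate linearity of regressions on typical projections goes back to Hall and Li~\cite{hall}, and Gheissari and Jagannath~\cite{gj} study the universality of high-dimensional limits of SGD. We know of no earlier self-improvement guarantee for logistic finetuning that holds for all input distributions.

\section{Technical Overview}

\subsection{Preliminaries}

Let $\Sigma=\E xx^\top$ and $\lambda=\|\Sigma\|$. Write $\langle u,v\rangle_M=u^\top Mv$, with associated norm $\|\cdot\|_M$ and cosine $\cos_M$. For a parameter $z$ put $\tilde z=z/\|z\|_\Sigma$, and for an input $x$ put $\bar x=x/\|x\|$. The letter $g$ denotes a standard normal variable. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

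Let $f=\sigma-\frac12$. This function is odd, increasing, and concave on $[0,\infty)$, with $|f|\le\frac12$ and $|yf'(y)|\le\frac14$. The population logistic loss $\loss$ is convex, and
\begin{equation}\label{eq:grad}
\nabla\loss(\theta)=\E\big[\big(f(\theta^\top x)-\tfrac12\sgn\psi^\top x\big)x\big].
\end{equation}
By Cauchy--Schwarz, any scalar random variable $w$ satisfies
\begin{equation}\label{eq:cs}
\|\E[wx]\|^2\le\lambda\,\E w^2 .
\end{equation}
We will use the quantities
\[
c=\tfrac12\E|\tilde\psi^\top x|,\qquad m(z)=\E[f(z^\top x)\,\tilde z^\top x],\qquad \xi^2=\frac1T+\frac{\tr\Sigma}{\lambda n}.
\]
When $\Sigma=I$ we have $\xi^2=1/T+d/n$.

\subsection{Fixed and Random Models}

For a fixed triple $(\theta^*,\theta_0,\psi)$ we normalize $\|\theta^*\|_\Sigma=\|\psi\|_\Sigma=1$ and set
\[
r=\|\theta_0\|_\Sigma,\quad a=\cos_\Sigma(\theta_0,\theta^*),\quad b=\cos_\Sigma(\psi,\theta^*),\quad \gamma=\cos\alpha=\cos_\Sigma(\theta_0,\psi).
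\]
For $0<\alpha<\pi$, also put $\kappa=(b-a\gamma)/\sin\alpha$, $\bar a=\sqrt{1-a^2}$ and $\nu=\sqrt{1-a^2-\kappa^2}$. In the Gram--Schmidt basis of $(\theta_0,\psi,\theta^*)$, the target has coordinates $(a,\kappa,\nu)$.

\begin{definition}[\cite{ghl}]
A mean-zero distribution with $\Sigma\succ0$ is \emph{$\eps$-elliptical along} a subspace $E$ if $|\E[u^\top x\mid v^\top x]|\le\eps\|u\|_\Sigma$ almost surely, whenever $v\in E\setminus\{0\}$, $u\in\R^d$ and $\langle u,v\rangle_\Sigma=0$.
\end{definition}

We do not need this condition when the triple is random.

\begin{definition}[Gaussian ensemble]
Fix $r>0$ and correlations $a,b,\gamma$. Let $G_1,G_2,G_3\sim\CN(0,I_d)$ be independent of each other and of the data. Put $G_\psi=\gamma G_1+\sin\alpha\,G_2$ and $G_*=aG_1+\kappa G_2+\nu G_3$, and take
\[
\theta_0=rG_1/\sqrt d,\qquad \psi=G_\psi/\sqrt d,\qquad \theta^*=G_*/\sqrt d .
\]
With this ensemble we always assume $\mu(\{0\})=0$, since all models agree at the origin.
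\end{definition}

If the student and the teacher are independently perturbed copies of the target, then $\gamma=ab$. Two standard normals with correlation $q$ differ in sign with probability $\frac1\pi\arccos q$ (Sheppard's formula). Thus $\E\Lzo(\theta_0)=\frac1\pi\arccos a$ and $\E\Lzo(\psi)=\frac1\pi\arccos b$ for every $\mu$.

\subsection{Conditions for Generalization}

For a fixed triple with $\Sigma=I$, our signal parameter is
\[
\rho_*=c\,(b-a\gamma)-\eps .
\]
If $a\ge0$, it is at least the parameter $\rho$ of \cite{ghl} (Lemma~\ref{lem:compare}). For the exact gain and for random models we work in the weak-to-strong regime
\begin{equation}\label{eq:W}
0\le a\gamma<b\le a .
\end{equation}
Here the teacher is no better than the student, the two are not anticorrelated, and their errors are not too aligned. Independent errors satisfy \eqref{eq:W} whenever $0<b\le a<1$. The condition implies
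\begin{equation}\label{eq:geom}
0<\alpha\le\pi/2,\qquad 0<\kappa\le a\tan(\alpha/2)\le\sin\alpha,\qquad \kappa\le\bar a .
\end{equation}
At angle $\varphi$ along the arc from the student to the teacher, the cosine with the target is $a\cos\varphi+\kappa\sin\varphi$. So for $a\ge0$, the inequality $b>a\gamma$ is necessary for any gain along this arc. Under \eqref{eq:W} the maximum is $\sqrt{a^2+\kappa^2}$, attained at $\varphi=\arctan(\kappa/a)\le\alpha/2$. We write
\[
L^\dagger=\tfrac1\pi\arccos\sqrt{a^2+\kappa^2}.
\]

\subsection{Optimization Guarantees}

We begin with the norm-free bound for isotropic data. Theorem~\ref{thm:general} treats general $\Sigma$.

\begin{theorem}[Norm-free gain]\label{thm:iso}
Let $\Sigma=I$, let $\mu$ be $\eps$-elliptical along $\spn\{\theta_0,\psi\}$, and suppose $\rho_*>0$. Take $\tau=\rho_*\|\theta_0\|/60$ and any $T$ and $B$. Then
\[
\cos(\hat\theta_T,\theta^*)-\cos(\theta_0,\theta^*)\ge\rho_*^2/120
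\]
with failure probability at most $64(1/T+d/n)/\rho_*^2$.
\end{theorem}

Running longer gives the whole gain available on the arc.

\begin{theorem}[Exact gain]\label{thm:exact}
Let $\Sigma=I$, assume \eqref{eq:W}, and let $r>0$ be arbitrary.
\begin{enumerate}
\item[(a)] Fix a triple, and let $\mu$ be $\eps$-elliptical along $\spn\{\theta_0,\psi\}$ with $\eps\le c$. There is $\tau\le3r/c$ such that for all $T,B$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Big|\cos(\hat\theta_T,\theta^*)-\sqrt{a^2+\kappa^2}\Big|\lesssim\frac{\eps+\xi/\sqrt\delta}{c}.
\]
\item[(b)] Draw the triple from the Gaussian ensemble. For independent $x,x'\sim\mu$, put
\[
\eps_\mu^2=\E\big(\|x\|/\sqrt d-1\big)^2+\E\big[\|x\|\|x'\|\cos^4(x,x')\big].
\]
There is $\tau\le8r$, not depending on $\mu$, such that $|\E\Lzo(\hat\theta_T)-L^\dagger|\lesssim(\eps_\mu+\xi)^{2/3}$ for all $T,B$.
\end{enumerate}
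\end{theorem}

For an arbitrary distribution, let $M_j=\E[\|x\|^j\bar x\bar x^\top]$ for $j=0,1,2$, and define
\[
S=\tr(M_0M_1),\qquad Q=\|M_0\|\tr(M_1^2)+\frac{\tr(M_0M_2)}n,\qquad \Gamma_n=\frac{S^2}Q,
\]
\[
\vartheta^2=\|M_0\|+\frac{\|M_1\|^2}{\tr(M_1^2)}+\frac{\tr(M_0M_2)}{nQ}.
\]
The $M_j$ are nonzero positive semidefinite matrices with a common kernel, so $\Gamma_n>0$. Since $\tr M_0=1$, Cauchy--Schwarz gives $\Gamma_n\le1$. The parameter $\vartheta$ is small when the data have many significant directions and the batch is large.

\begin{theorem}[Every distribution]\label{thm:all}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\mu$ have a finite second moment, assume \eqref{eq:W}, and draw the triple from the Gaussian ensemble with any $r>0$. Put $t_0=c_0(b-a\gamma)S/Q$. Take one SFT step with any batch size $n\ge1$ and $\eta=t\,r/\sqrt d$, where $t\in[t_0/2,t_0]$. Then $\Delta=\Lzo(\theta_0)-\Lzo(\hat\theta_1)$ satisfies
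\[
\E\Delta\gtrsim\frac{(b-a\gamma)^2}{\sqrt{1-a^2}}\,\Gamma_n .
\]
Moreover, $\E|\Delta-\E\Delta|\lesssim\vartheta^{1/9}$ for some deterministic $t$ in this interval.
\end{theorem}

In particular, fix $a,b,\gamma$ and let $\vartheta\to0$ with $\Gamma_n$ bounded below. Then a constant gain occurs with probability tending to one. Our last theorem limits what any method can gain.

\begin{theorem}[Optimality]\label{thm:limits}
Assume \eqref{eq:W} and draw the triple from the Gaussian ensemble.
\begin{enumerate}
\item[(a)] For every $\mu$, every classifier (linear or not) computed from $\theta_0$, $\psi$ and independent randomness has expected zero-one loss at least $L^\dagger$.
\item[(b)] Let $\mu=\CN(0,I_d)$ with $d\ge2$. Suppose an algorithm sees $\theta_0$ and $n$ teacher labels at adaptively chosen points, and outputs a linear classifier $\hat\theta\ne0$. Then, with $C_a$ depending only on $a$,
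\[
\E[\Lzo(\theta_0)-\Lzo(\hat\theta)]\le C_a\min\Big\{\kappa^2,\frac{\kappa^2n+1}d\Big\}.
\]
\end{enumerate}
\end{theorem}

To prove Theorems~\ref{thm:iso} and~\ref{thm:exact}, we build a reference path whose velocity nearly equals $-\nabla\loss$, and show that SGD follows any such path. For Theorem~\ref{thm:all} we work directly with the zero-one loss at one test point. The change in loss splits into a covariance of two monotone functions, which is at least of order $t$, and a remainder of order $t^2$.

\section{Examples}

\paragraph{Independent errors.}
When $\gamma=ab$, substitution gives
\[
\cot^2(\pi L^\dagger)=\frac{a^2}{1-a^2}+\frac{b^2}{1-b^2}.
\]
So the signal-to-noise ratios of the two models add. For the $80\%$ student and $70\%$ teacher simulated in \cite{ghl}, the formula gives a peak accuracy of $81.8\%$ at every initial norm.

\paragraph{Product distributions.}
On $\{\pm1\}^d$ a generic projection determines $x$, so $\eps$-ellipticity along a generic plane fails for every $\eps<1$. However, $\eps_\mu^2\le3/d$. More generally, let the coordinates be independent and centered, with unit variance and fourth moments at most $K$. Then $\E(\|x\|/\sqrt d-1)^2\le K/d$ and $\E\langle x,x'\rangle^4\le K^2d+3d^2$. The second integrand in $\eps_\mu^2$ is at most $64\langle x,x'\rangle^4/d^3$ when both norms are at least $\sqrt d/2$. Otherwise it is at most $|\langle x,x'\rangle|$, which contributes at most $\sqrt d\,\Pr[\|x\|<\sqrt d/2]\le4K/\sqrt d$. Hence $\eps_\mu\to0$, and SFT is asymptotically optimal as $d$, $T$ and $n/d$ grow.

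\paragraph{Few pseudo-labels.}
For $\mu=\CN(0,I_d)$, the index $\Gamma_n$ has order $\min\{1,n/d\}$. Let $n\ge\kappa^{-2}$. By Theorems~\ref{thm:all} and~\ref{thm:limits}, the best expected gain of a linear classifier has order $\kappa^2\min\{1,n/d\}$, with constants depending on $a$ and $\alpha$. One SFT step achieves this order.

\paragraph{Feature maps.}
Let $x$ be the output of any finite-dimensional feature map with $\|x\|=1$. Then every $M_j$ equals $\Sigma$, and $\Gamma_n=\tr(\Sigma^2)/(\lambda+1/n)$. This involves only the spectrum of the kernel. For example, if the eigenvalues are proportional to $j^{-2}$, the expected gain is bounded below however many features there are. This gives a one-step answer to the question about kernels raised in \cite{ghl}.

\section{Outlook}

Theorem~\ref{thm:all} concerns a single step of size proportional to the student's norm. Our results for many small steps all use some property of $\mu$, and we do not know whether they must when the models are random. For fixed models and anisotropic data, Proposition~\ref{prop:counter} shows that the two schedules can behave differently. Also, as in \cite{ghl}, our horizons depend on correlations with the unknown target. In practice they would have to be chosen with some labeled validation data.

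\appendix

\section{Full Results}

Fix a triple and let $\Sigma\succ0$. Define
\[
U(z)=\Sigma\big(c\psi-m(z)\tilde z\big),\qquad \rho_*=\frac1\lambda\big\langle\theta^*-a\tilde\theta_0,\;U(\theta_0)\big\rangle_\Sigma-\eps .
\]
For $\Sigma=I$ this agrees with the earlier definition of $\rho_*$. To compare with \cite{ghl}, let $w_0=\tilde\theta_0-a\theta^*$ and $m_0=m(\theta_0)$. Their parameter is $\rho=(1-a^2)\rho_\ell+a\rho_\upsilon$, where
\begin{align*}
\rho_\ell&=\lambda_{\min}\,c\cos_\Sigma(\Sigma\theta^*,\psi)-m_0\langle\Sigma\theta^*,\tilde\theta_0\rangle_\Sigma-2\lambda\eps,\\
\rho_\upsilon&=m_0\langle\Sigma w_0,\tilde\theta_0\rangle_\Sigma-\lambda\,c\,|\cos_\Sigma(\Sigma w_0,\psi)|-2\lambda\eps .
\end{align*}

\begin{lemma}\label{lem:compare}
Suppose $a\ge0$, and either $\Sigma=I$ or $\langle\Sigma\theta^*,\psi\rangle_\Sigma\ge0$. Then $\rho_*\ge\rho/\lambda$.
\end{lemma}

The last sign condition is also used, implicitly, in the first-order bound of \cite{ghl}.

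\begin{proof}
Since $\theta^*-a\tilde\theta_0=(1-a^2)\theta^*-aw_0$, we have
\[
\lambda(\rho_*+\eps)=(1-a^2)\langle\Sigma\theta^*,c\psi-m_0\tilde\theta_0\rangle_\Sigma+a\langle\Sigma w_0,m_0\tilde\theta_0-c\psi\rangle_\Sigma .
\]
Now $\|\Sigma\theta^*\|_\Sigma\ge\lambda_{\min}$, with equality if $\Sigma=I$, and $\|\Sigma w_0\|_\Sigma\le\lambda$. So the two inner products are at least $\rho_\ell+2\lambda\eps$ and $\rho_\upsilon+2\lambda\eps$. Finally, $1-a^2+a\ge1$.
\end{proof}

\subsection{Gradient Flow Analysis}

We first show that $U$ is Lipschitz at the scale of its argument and approximates the negative gradient.

\begin{lemma}\label{lem:field}
For nonzero $z,z'$ we have $0\le m(z)\le\frac12\E|\tilde z^\top x|\le\frac12$ and
\[
\|U(z)-U(z')\|\le3\sqrt\lambda\,\frac{\|z-z'\|_\Sigma}{\|z\|_\Sigma}.
\]
If $\mu$ is $\eps$-elliptical along a subspace containing $z$ and $\psi$, then $\|\nabla\loss(z)+U(z)\|\le\sqrt\lambda\,\eps$.
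\end{lemma}

\begin{proof}
Let $F(y)=yf(y)$, so that $m(z)=\E F(z^\top x)/\|z\|_\Sigma$. Since $0\le F(y)\le|y|/2$, the bounds on $m$ follow. Put $q=\|z-z'\|_\Sigma/\|z\|_\Sigma$. As $F$ is $1$-Lipschitz, $|m(z)-m(z')|\le q+m(z')q\le3q/2$. Also $\|\tilde z-\tilde z'\|_\Sigma\le2q$. Therefore $\|m(z)\tilde z-m(z')\tilde z'\|_\Sigma\le3q$, and we use $\|\Sigma v\|\le\sqrt\lambda\|v\|_\Sigma$.

Ellipticity gives $|\E[u^\top x\mid z^\top x]-\langle u,\tilde z\rangle_\Sigma\,\tilde z^\top x|\le\eps\|u\|_\Sigma$ for every $u$. Multiplying by $f(z^\top x)$ and averaging shows that $\|\E[f(z^\top x)x]-m(z)\Sigma\tilde z\|\le\sqrt\lambda\,\eps/2$. In the same way, $\|\E[\frac12\sgn(\psi^\top x)x]-c\Sigma\psi\|\le\sqrt\lambda\,\eps/2$. Now apply \eqref{eq:grad}.
\end{proof}

The next lemma constructs the reference path for the exact gain.

\begin{lemma}\label{lem:path}
Let $\Sigma=I$ and assume \eqref{eq:W}. Write $\theta_0=re_1$ and $\psi=\gamma e_1+\sin\alpha\,e_2$ with $e_1,e_2$ orthonormal. Suppose $m\le2c$ on the cone generated by $\theta_0$ and $\psi$. Then there is $\tau\le3r/c$ with the following property. For every $T$, with $\eta=\tau/T$, the cone contains points $z_0=\theta_0,z_1,\dots,z_T$ of norm at least $r/8$ such that $z_T$ is a positive multiple of $ae_1+\kappa e_2$ and
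\[
\|(z_{t+1}-z_t)/\eta-U(z_t)\|\le216/T\qquad(0\le t<T).
\]
\end{lemma}

\begin{proof}
Solve $\dot z=U(z)$ in $\spn\{e_1,e_2\}$, starting from $\theta_0$. Let $\ell=\|z\|$, and let $\omega$ be the angle between $z$ and $\psi$. Inside the cone,
\[
\dot\omega=-\frac{c\sin\omega}{\ell},\qquad \dot\ell=c\cos\omega-m(z)\in[-2c,c].
\]
Stop at the time $\tau$ when $\omega=\alpha-\arctan(\kappa/a)$. By \eqref{eq:geom}, $\omega\in[\alpha/2,\alpha]$ until then. Since $\alpha\le\pi/2$,
\[
\int_{\alpha/2}^{\alpha}\frac{d\omega}{\sin\omega}=\log\frac{2}{1-\tan^2(\alpha/4)}\le1 .
\]
Integrating with respect to $\omega$ gives $-2\le\log(\ell/r)\le1$, so $r/8\le\ell\le3r$. The same integral then shows that the stopping angle is reached and that $\tau\le3r/c$.

Put $z_t=z(\eta t)$. The speed is at most $3c$. By Lemma~\ref{lem:field}, during the $t$th interval $U$ stays within $3\cdot3c\eta/(r/8)\le216/T$ of $U(z_t)$. Averaging over the interval proves the claim.
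\end{proof}

\subsection{Stochastic Analysis}

The following lemma needs only a finite second moment.

\begin{lemma}\label{lem:track}
Let $z_0=\theta_0$ and $z_{t+1}=z_t+\eta v_t$, where $\|v_t+\nabla\loss(z_t)\|\le\sqrt\lambda\,\eps'$ for $0\le t<T$.
\begin{enumerate}
\item[(i)] We have $(\E\|\hat\theta_T-z_T\|^2)^{1/2}\le\tau\sqrt\lambda\,(\eps'+\xi)$. This remains true if $\theta_0$, $\psi$ and the path are random and independent of the samples, and the hypothesis holds in $L^2$.
\item[(ii)] In the deterministic case, for $\delta\in(0,1)$, we have $\|\hat\theta_T-z_T\|\le\tau\sqrt\lambda\,(\eps'+2\xi/\sqrt\delta)$ with probability at least $1-\delta$.
\end{enumerate}
If $T=1$, the term $1/T$ may be omitted from $\xi^2$.
\end{lemma}

\begin{proof}
Let $d_t=\hat\theta_t-z_t$. Then
\[
d_{t+1}=\big[d_t-\eta(g_t-\nabla\loss(z_t))\big]-\eta\big(v_t+\nabla\loss(z_t)\big).
\]
Condition on the triple, the path and the earlier batches. The vector $g_t-\nabla\loss(z_t)$ has mean $\nabla\loss(\hat\theta_t)-\nabla\loss(z_t)$. By convexity this mean has nonnegative inner product with $d_t$, and by \eqref{eq:cs} its squared norm is at most $\lambda$. The total variance is at most $\tr\Sigma/B$. Put $V=\lambda+\tr\Sigma/B$ and $u_t=(\E\|d_t\|^2)^{1/2}$. Minkowski's inequality gives
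\[
u_{t+1}\le\sqrt{u_t^2+\eta^2V}+\eta\sqrt\lambda\,\eps' .
\]
By induction, $u_t\le\eta\sqrt{tV}+t\eta\sqrt\lambda\,\eps'$. This is (i).

For (ii), let $\bar\theta_t$ be the iterates of population gradient descent. The same recursion without variance gives $\|\bar\theta_T-z_T\|\le\tau\sqrt\lambda(\eps'+\xi)$. Part (i) for the path $\bar\theta_t$ gives $\E\|\hat\theta_T-\bar\theta_T\|^2\le\tau^2\lambda\xi^2$. Now use Markov's inequality.

If $T=1$, the mean above vanishes because $\hat\theta_0=z_0$, so the term $\lambda$ can be omitted from $V$.
\end{proof}

\begin{theorem}[General covariance]\label{thm:general}
Let $\mu$ be $\eps$-elliptical along $\spn\{\theta_0,\psi\}$, and suppose $\rho_*>0$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\mu$ is $\eps$-elliptical along $\spn\{\theta_0,\psi,\Sigma\theta_0,\Sigma\psi\}$, and $s=\rho_*/60$.
\item[(ii)] $T=1$ and $s=\rho_*/60$. In this case omit $1/T$ from $\xi^2$.
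\item[(iii)] For some $K\ge1$, $\Pr[|\tilde\theta_0^\top x|\le y]\le Ky$ for all $y>0$, and $s=(\rho_*/60)^3/K$.
\end{enumerate}
Then SFT with horizon $\tau=sr/\lambda$ satisfies
\[
\cos_\Sigma(\hat\theta_T,\theta^*)-\cos_\Sigma(\theta_0,\theta^*)\ge s\rho_*/2
\]
with failure probability at most $64\xi^2/\rho_*^2$.
\end{theorem}

When $\Sigma=I$, case (i) is Theorem~\ref{thm:iso}. Case (ii) adds no assumption on $\mu$. To pass to the zero-one loss, \cite{ghl} assume a density whose Fourier transform is bounded by $C(1+\|\cdot\|)^{-k}$ with $k\ge3$. By one-dimensional Fourier inversion, $\tilde\theta_0^\top x$ then has density at most $C\sqrt\lambda$. So under their assumptions case (iii) applies, and gives a norm-free gain for arbitrarily small steps.

\begin{proof}
Let $v=U(\theta_0)$. Since $c,m_0\le\frac12$, we have $\|v\|_\Sigma\le\lambda$ and $\rho_*+\eps\le1$. Use the straight path $z_t=\theta_0+\eta tv$, for which $\|z_t-\theta_0\|_\Sigma\le sr$. We claim that Lemma~\ref{lem:track} applies with $\eps'=\eps+\rho_*/20$.

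In case (i) the path lies in the stated subspace, and Lemma~\ref{lem:field} gives $\eps'=\eps+3s$. In case (ii) only the point $z_0$ is involved. For case (iii), note that for real $p\ne0$ and $q$,
\[
|f(r(p+q))-f(rp)|\le\min\{1,2|q|/|p|\}.
\]
This is trivial if $|q|\ge|p|/2$, and otherwise follows from $|yf'(y)|\le\frac14$. Apply it with $p=\tilde\theta_0^\top x$ and $q=(z_t-\theta_0)^\top x/r$, and split according to whether $|p|\le y:=(s^2/K)^{1/3}$. By \eqref{eq:cs},
\[
\|\nabla\loss(z_t)-\nabla\loss(\theta_0)\|^2\le\lambda\big(Ky+4s^2/y^2\big)=5\lambda(Ks)^{2/3}\le\lambda(\rho_*/20)^2 .
\]
Together with Lemma~\ref{lem:field} at $\theta_0$, this proves the claim.

Take $\delta=64\xi^2/\rho_*^2$, which we may assume is less than $1$. With probability at least $1-\delta$,
\[
\hat\theta_T/r=\tilde\theta_0+sv/\lambda+e,\qquad \|e\|_\Sigma\le s(\eps+0.3\rho_*)\le s .
\]
The differential of $\cos_\Sigma(\cdot,\theta^*)$ at $\tilde\theta_0$ is $\langle\theta^*-a\tilde\theta_0,\cdot\rangle_\Sigma$, and $\|\theta^*-a\tilde\theta_0\|_\Sigma\le1$. In whitened coordinates, its Hessian at $u$ has norm at most $2/(\sqrt3\|u\|^2)$ \cite[Appendix~C]{ghl}. This is at most $2$ within distance $2s\le1/30$ of $\tilde\theta_0$. By Taylor's theorem the gain is at least
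\[
s(\rho_*+\eps)-s(\eps+0.3\rho_*)-4s^2\ge s\rho_*/2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(a)}

Let $H(v)=\frac12\E|v^\top x|$. For unit vectors $v,v'\in\spn\{\theta_0,\psi\}$ at angle $\omega$, ellipticity gives
\[
H(v')\ge\tfrac12\E[\sgn(v^\top x)\,v'^\top x]\ge H(v)\cos\omega-\tfrac\eps2\sin\omega .
\]
Subdivide the arc from $v$ to $\psi$ into short pieces and let their lengths tend to zero. For unit $v$ in the cone generated by $\theta_0$ and $\psi$, this gives $H(v)\le c+\pi\eps/4\le2c$. So $m\le2c$ on the cone, and Lemma~\ref{lem:path} applies.

By Lemma~\ref{lem:field}, the resulting path satisfies the hypothesis of Lemma~\ref{lem:track} with $\eps'=\eps+216/T$. We have $1/T\le\xi$ and $\tau/\|z_T\|\le24/c$. Hence, with probability at least $1-\delta$,
\[
|\cos(\hat\theta_T,\theta^*)-\cos(z_T,\theta^*)|\le\frac{2\|\hat\theta_T-z_T\|}{\|z_T\|}\lesssim\frac{\eps+\xi/\sqrt\delta}c .
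\]
Finally, $\cos(z_T,\theta^*)=\sqrt{a^2+\kappa^2}$. \qed

\section{Beyond Ellipticity}

Throughout this section the triple is drawn from the Gaussian ensemble.

\begin{lemma}\label{lem:hermite}
Let $G\sim\CN(0,I_d)$. Let $(\phi_x)$ be a measurable family of functions on $\R$, odd almost everywhere, with $\E\phi_x(g)^2\le v$ for every $x$. Then
\[
\E_G\big\|\E_x[\phi_x(G^\top\bar x)x]\big\|^2\le v\tr(M_1^2).
\]
If also $\E[g\phi_x(g)]=0$ for every $x$, the left side is at most $v\,\E[\|x\|\|x'\|\cos^4(x,x')]$.
\end{lemma}

\begin{proof}
Let $\hat\phi_x(j)$ be the coefficients of $\phi_x$ in the orthonormal Hermite basis. The left side equals
\[
\E_{x,x'}\Big[\langle x,x'\rangle\sum_{j\text{ odd}}\hat\phi_x(j)\hat\phi_{x'}(j)\cos^j(x,x')\Big].
\]
By Cauchy--Schwarz, the sum has absolute value at most $v|\cos(x,x')|$. If the term $j=1$ vanishes, the bound is $v|\cos(x,x')|^3$. It remains to note that $\tr(M_1^2)=\E[\|x\|\|x'\|\cos^2(x,x')]$.
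\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(b)}

In this proof $c$, $m$ and $U$ refer to an auxiliary problem with data $\CN(0,I_2)$, student $(r,0)$ and teacher $(\gamma,\sin\alpha)$. There $m\le c=1/\sqrt{2\pi}$, so Lemma~\ref{lem:path} gives a horizon $\tau\le8r$ and a path $z_t\in\R^2$. Embed it in $\R^d$ by the linear map $\iota(z)=(z^{(1)}G_1+z^{(2)}G_2)/\sqrt d$, which satisfies $\E\|\iota(z)\|^2=\|z\|^2$. We claim that for every $z\ne0$,
\begin{equation}\label{eq:embed}
\big(\E\|\nabla\loss(\iota(z))+\iota(U(z))\|^2\big)^{1/2}\le2\eps_\mu .
\end{equation}

Write $\iota(z)=\|z\|G/\sqrt d$ with $G$ standard Gaussian, and let $R=\|x\|/\sqrt d$. Set $p(R)=\E_g[g\,f(\|z\|Rg)]$, so that $p(1)=m(z)$. Then
\[
f(\iota(z)^\top x)=p(R)\,G^\top\bar x+\phi_x(G^\top\bar x),
\]
where $\phi_x$ satisfies both hypotheses of Lemma~\ref{lem:hermite} with $v=\frac14$. So the second term contributes at most $\eps_\mu/2$ in $L^2$ to $\E_x[f(\iota(z)^\top x)x]$.

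Since $\E[Rx\bar x^\top]=I/\sqrt d$, the first term contributes $m(z)G/\sqrt d+NG$, where $N=\E[wx\bar x^\top]$ and $w=p(R)-Rp(1)$. The function $p$ is nonnegative, nondecreasing and concave. So $p(R)$ lies between $p(1)$ and $Rp(1)$, and $|w|\le|R-1|/2$. By isotropy,
\[
(\E\|NG\|^2)^{1/2}=\|N\|_F=\sup_{\|A\|_F=1}\E[w\,\bar x^\top Ax]\le(\E w^2)^{1/2}\le\eps_\mu/2 .
\]
The teacher's term in \eqref{eq:grad} is handled in the same way, with $\frac12\sgn$ in place of $f$ and $p\equiv c$. This proves \eqref{eq:embed}.

Let $e=(\hat\theta_T-\iota(z_T))/\|z_T\|$ and $\zeta=(\eps_\mu+\xi)^{2/3}$. We may assume $\zeta\le1$. Lemma~\ref{lem:track}(i) with $\eps'=2\eps_\mu+216/T$ gives $\E\|e\|^2\lesssim\zeta^3$. For a fresh input $x$, we have $\iota(z_T)^\top x/\|z_T\|=Rg$ with $g$ standard normal. So $\hat\theta_T$ and $\iota(z_T)$ disagree at $x$ with probability at most
\[
\Pr[R<\tfrac12]+\Pr[|g|\le2\zeta]+\Pr[|e^\top x|\ge\zeta]\lesssim\eps_\mu^2+\zeta+\zeta^{-2}\E\|e\|^2\lesssim\zeta .
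\]
By Sheppard's formula, $\E\Lzo(\iota(z_T))=L^\dagger$. \qed

\subsection{Proof of Theorem~\ref{thm:all}: the Expected Gain}

\paragraph{Reduction to two scalar variables.}
The vector $\hat\theta_1$ is a positive multiple of $w=G_1+t(v_A-v_D)$, where
\[
v_A=\frac1{2n}\sum_{i=1}^n\sgn(G_\psi^\top x_i)x_i,\qquad v_D=\frac1n\sum_{i=1}^nf(\theta_0^\top x_i)x_i .
\]
Let $u=\bar x$ for a fresh test point $x$. Put $g=u^\top G_1$, $h=u^\top G_2$ and $s=u^\top G_\psi=\gamma g+h\sin\alpha$. Let $\CF$ be generated by $u$, the training inputs, and the components of $G_1,G_2$ orthogonal to $u$. Given $\CF$, the variables $g$, $h$ and $u^\top G_3$ are independent standard normals.

Write $k_i=u^\top x_i$, and let $\perp$ denote the component orthogonal to $u$. Then $u^\top v_A=A(s)$ and $u^\top v_D=D(g)$, where
\[
A(s)=\frac1{2n}\sum_ik_i\sgn\big(sk_i+x_i^\top G_\psi^\perp\big),\qquad
D(g)=\frac1n\sum_ik_i\,f\Big(\frac r{\sqrt d}\big(gk_i+x_i^\top G_1^\perp\big)\Big).
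\]
These functions are determined by $\CF$. Both are nondecreasing, whatever the signs of the $k_i$, and $D$ is continuous. Separate the mean of $v_A$ from its sampling variance and apply Lemma~\ref{lem:hermite}:
\begin{equation}\label{eq:second}
\E A(s)^2=\E\|v_A\|_{M_0}^2\le\tfrac14\|M_0\|\tr(M_1^2)+\tfrac1{4n}\tr(M_0M_2)=Q/4 .
\end{equation}
In the same way, $\E D(g)^2\le Q/4$.

Every monotone function $H$ satisfies $\sup_{|y|\le1}H(y)^2\le\E H(g)^2/\Pr[g\ge1]$. Apply this conditionally to $A$, to $D$, and to $y\mapsto A(\gamma y+h\sin\alpha)$. It follows that
\[
W=\sup_{|y|\le1}|A(y)|+\sup_{|y|\le1}|D(y)|,\qquad W'=\sup_{|y|\le1}|A(\gamma y+h\sin\alpha)-D(y)|
\]
satisfy $\E W^2+\E W'^2\lesssim Q$. Both are independent of $g$.

Define
\[
J(g,s)=\ind[g+tA(s)-tD(g)\ge0]-\ind[g\ge0],\qquad Y(g,h)=\E[\sgn u^\top G_*\mid g,h].
\]
The prediction at $u$ changes by $2J$, so $\E\Delta=\E[JY]$. Therefore
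\begin{equation}\label{eq:split}
\E\Delta=\E\big[\Cov(J,Y\mid g,\CF)\big]+\E\big[J\,\E[Y\mid g]\big].
\end{equation}

\paragraph{The second term is quadratic in $t$.}
Given $g$, the score $u^\top G_*$ has law $\CN(ag,\bar a^2)$. Hence $|\E[Y\mid g]|\le|g|/\bar a$. Also, $J\ne0$ forces $|g|\le t|A(s)-D(g)|$. Splitting at $|g|=1$ gives
\[
\E|gJ|\le\E\big[|g|\,\ind[|g|\le tW']\big]+t^2\E(A(s)-D(g))^2\lesssim t^2Q .
\]
So the second term in \eqref{eq:split} is $O(t^2Q/\bar a)$ in absolute value.

\paragraph{The covariance is at least linear in $t$.}
Given $g$ and $\CF$, both $J$ and $Y$ are nondecreasing in $h$. Their covariance is half the expected product of their increments between two independent copies of $h$, and this product is never negative. We may therefore keep only the event that $|g|\le\kappa$, one copy is at least $2$, and the other is at most $-2$.

Let $|g|\le\kappa$ and $h\ge2$. By \eqref{eq:geom}, $s\ge\sin\alpha$ and $ag+\kappa h\ge\kappa$. A standard normal $Z$ satisfies $\Pr[|Z|<y]\ge y/2$ for $0\le y\le1$. Since $\nu,\kappa\le\bar a$, we get $Y\ge\Pr[|Z|<\kappa/\bar a]\ge\kappa/(2\bar a)$. Symmetrically, $h\le-2$ gives $s\le-\sin\alpha$ and $Y\le-\kappa/(2\bar a)$. The density of $g$ is bounded below on $[-1,1]$, so
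\begin{equation}\label{eq:cov}
\E\big[\Cov(J,Y\mid g,\CF)\big]\gtrsim\frac\kappa{\bar a}\,\E\mathcal I,\qquad
\mathcal I=\int_{-\kappa}^{\kappa}\big(J(y,\sin\alpha)-J(y,-\sin\alpha)\big)\,dy .
\end{equation}

Put $A_\pm=A(\pm\sin\alpha)$ and $q(y)=y-tD(y)$. Then $\mathcal I$ is the measure of the set of $y\in[-\kappa,\kappa]$ with $-tA_+\le q(y)<-tA_-$. Suppose $tW\le\kappa$. Then $q(-\kappa)\le-tA_+$ and $q(\kappa)\ge-tA_-$, so the continuous function $q$ crosses this whole range. Because $D$ is nondecreasing, $q(y')-q(y)\le y'-y$ for $y<y'$. A crossing therefore takes length at least $t(A_+-A_-)$. If instead $tW>\kappa$, then $t(A_+-A_-)\le2tW\le2t^2W^2/\kappa$. In both cases,
\begin{equation}\label{eq:cross}
\mathcal I\ge t(A_+-A_-)-2t^2W^2/\kappa .
\end{equation}

Given $u$ and $x_i$, the variable $x_i^\top G_\psi^\perp$ is a centered normal with variance at most $\|x_i\|^2$. Hence
\begin{equation}\label{eq:signal}
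\E(A_+-A_-)\ge\E\Big[|k_1|\,\ind\big[|x_1^\top G_\psi^\perp|<|k_1|\sin\alpha\big]\Big]\ge\frac{\sin\alpha}2\,\E\frac{k_1^2}{\|x_1\|}=\frac{S\sin\alpha}2 .
\end{equation}

\paragraph{Conclusion.}
Recall that $\kappa\sin\alpha=b-a\gamma$. Combining \eqref{eq:split}--\eqref{eq:signal}, we find absolute constants $0<c_1\le C_1$ such that for all $t>0$,
\[
\bar a\,\E\Delta\ge c_1(b-a\gamma)St-C_1Qt^2 .
\]
Take $c_0=c_1/(2C_1)$. For $t\in[t_0/2,t_0]$, the right side is at least $\frac14c_0c_1(b-a\gamma)^2\Gamma_n$. \qed

\subsection{Proof of Theorem~\ref{thm:all}: Concentration}

We may assume $\vartheta\le1$. Note that $t^2\le S^2/Q^2\le1/Q$. Let
\[
Z=\E_x[\sgn(\bar x^\top w)\sgn(\bar x^\top G_*)]=1-2\Lzo(\hat\theta_1).
\]
We approximate $Z$ by a Lipschitz function of $(G_1,G_2,G_3)$. Set $\zeta=\vartheta^{2/3}$ and $\zeta'=\vartheta^{2/9}$, and let $\chi_\zeta(y)$ be $y/\zeta$ clipped to $[-1,1]$. Define
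\begin{align*}
w^\circ&=G_1+t\,\E_x\Big[\Big(\tfrac12\chi_\zeta(G_\psi^\top\bar x)-f(\theta_0^\top x)\,|\chi_\zeta(G_1^\top\bar x)|\Big)x\Big],\\
Z^\circ&=\E_x\big[\chi_{\zeta'}(\bar x^\top w^\circ)\,\chi_{\zeta'}(\bar x^\top G_*)\big].
\end{align*}

\paragraph{Choice of $t$.}
We have $\bar x^\top w=g+tV$, where the pair $(g,V)$ does not depend on $t$. Suppose $|g|\ge2\sqrt{\zeta'}$ and $|g+tV|\le\zeta'$ for some $t\in[t_0/2,t_0]$. Then $|V|\ge\sqrt{\zeta'}/t_0$, so the set of such $t$ has length at most $2t_0\sqrt{\zeta'}$. By Fubini's theorem, some $t\in[t_0/2,t_0]$ satisfies $\Pr[|\bar x^\top w|\le\zeta']\lesssim\sqrt{\zeta'}$. Fix this $t$.

\paragraph{Approximation.}
Replacing the sample average in $w$ by its mean costs at most $t^2\tr(M_0M_2)/n\le\vartheta^2$ in expected squared $M_0$-norm. Each of the two cutoffs changes an odd function by at most $\frac12$, and only on $[-\zeta,\zeta]$. By Lemma~\ref{lem:hermite}, each costs at most $t^2\|M_0\|\zeta\tr(M_1^2)\le\zeta$. Thus $\E\|w-w^\circ\|_{M_0}^2\lesssim\zeta$, and
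\[
\E|Z-Z^\circ|\le\Pr[|\bar x^\top w|\le\zeta']+\Pr[|\bar x^\top G_*|\le\zeta']+\frac{\E\|w-w^\circ\|_{M_0}}{\zeta'}\lesssim\sqrt{\zeta'}+\frac{\sqrt\zeta}{\zeta'}\lesssim\vartheta^{1/9}.
\]

\paragraph{Variance.}
Since $|yf'(y)|\le\frac14$, the function $y\mapsto f(\ell y)|\chi_\zeta(y)|$ is $(1/\zeta)$-Lipschitz for every $\ell>0$. If $|\phi(x)|\le1/\zeta$, then $\|\E[\phi(x)x\bar x^\top]\|\le\|M_1\|/\zeta$. So $w^\circ$ is $(1+2t\|M_1\|/\zeta)$-Lipschitz in $(G_1,G_2)$. It follows that $Z^\circ$ has Lipschitz constant at most
\[
\frac{\|M_0\|^{1/2}}{\zeta'}\Big(2+\frac{2t\|M_1\|}\zeta\Big)\lesssim\frac{\vartheta}{\zeta\zeta'}=\vartheta^{1/9}.
\]
Here we used $t^2\|M_0\|\|M_1\|^2\le\|M_1\|^2/\tr(M_1^2)\le\vartheta^2$. By the Gaussian Poincar\'e inequality, the standard deviation of $Z^\circ$ is at most its Lipschitz constant. Hence $\E|Z-\E Z|\lesssim\vartheta^{1/9}$.

The same estimates hold at $t=0$, where $\bar x^\top w$ is standard normal. So $\Lzo(\theta_0)$ obeys the same bound, and therefore so does $\Delta$. \qed

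\section{Limits on the Gain}

\subsection{Proof of Theorem~\ref{thm:limits}}

\emph{Part (a).} Given $G_1$, $G_2$ and a test point $x$, the score $\bar x^\top G_*$ is normal with mean $\bar x^\top(aG_1+\kappa G_2)$ and variance $\nu^2$. The best prediction is the sign of this mean. By Sheppard's formula, it errs with probability $L^\dagger$.

\emph{Part (b).} For $X,Y>0$ and $|Z|\le Y$, the mean value theorem gives
\begin{equation}\label{eq:arcsin}
\arcsin\frac{Y}{\sqrt{X^2+Y^2}}-\arcsin\frac{\sqrt{Y^2-Z^2}}{\sqrt{X^2+Y^2}}\le\frac{Y-\sqrt{Y^2-Z^2}}X\le\frac{Z^2}{XY}.
\end{equation}
Taking $(X,Y,Z)=(a,\bar a,\kappa)$ and using part (a) bounds the expected gain by $\kappa^2/(\pi a\bar a)$.

For the other bound, choose a unit vector $\omega\perp G_1$, as a function of $G_1$ and $\hat\theta$, with $\hat\theta\in\spn\{G_1,\omega\}$. Let $X=\langle G_*,G_1\rangle/\|G_1\|$, $Y=(\|G_*\|^2-X^2)^{1/2}$ and $Z=\langle G_*,\omega\rangle$. For Gaussian data, $\pi\Lzo$ is the angle to $G_*$. The angle between $\hat\theta$ and $G_*$ is at least the angle between $\spn\{G_1,\omega\}$ and $G_*$. So if $X>0$, the gain is at most $Z^2/(\pi XY)$ by \eqref{eq:arcsin}.

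The variable $X-a\|G_1\|$ has law $\CN(0,\bar a^2)$, and $Y^2/\bar a^2$ is chi-squared with $d-1$ degrees of freedom. By Chebyshev's inequality, $XY\ge a\bar ad/4$ except with probability $O_a(1/d)$. The gain is always at most $1$, so its expectation is $O_a((1+\E Z^2)/d)$.

Condition on $G_1$ and the algorithm's randomness. Then $\omega$ is determined by the $n$ labels, so it belongs to a fixed set of at most $2^n$ unit vectors. The maximum of $2^n$ squared standard normals has mean $O(n)$, so $\E\langle G_2,\omega\rangle^2\lesssim n$. Since $G_3$ is independent of $(G_2,\omega)$, we get $\E Z^2=\kappa^2\E\langle G_2,\omega\rangle^2+\nu^2\lesssim\kappa^2n+1$. \qed

\subsection{Small Steps with Anisotropic Data}

Cases (i) and (iii) of Theorem~\ref{thm:general} each add a condition to ellipticity along $\spn\{\theta_0,\psi\}$. Some such condition is needed for gradient flow, which is the limit of SFT as $T\to\infty$. The example below has no density, so it is outside the smooth setting of \cite{ghl}.

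\begin{proposition}\label{prop:counter}
There are a distribution on $\R^3$, vectors $\theta^*,\psi$ and a constant $\rho_0>0$ such that the following holds for $\theta_0=re_1$ and all $r\ge1$. The distribution is $0$-elliptical along $\spn\{\theta_0,\psi\}$, and $\lambda\rho_*\ge\rho\ge\rho_0$. Yet gradient flow from $\theta_0$ never raises $\cos_\Sigma(\cdot,\theta^*)$ by more than $48/r$.
\end{proposition}

\begin{proof}
With probability $\frac12$, let $x=\sqrt2(Z_1,Z_2,Z_2)$ for independent standard normals $Z_1,Z_2$. Otherwise let $x=(0,0,\pm2\sqrt2)$ with a uniform sign. The pair $(x_1,x_2)$ is rotation invariant, and $x_3-x_2$ has conditional mean zero given this pair. So the distribution is $0$-elliptical along $\spn\{e_1,e_2\}$.

Write a parameter as $\theta=(p_1,p_2,p_3)$, and put $w=(p_1,p_2+p_3)$. Then $\|\theta\|_\Sigma^2=\|w\|^2+4p_3^2$. Take $\psi=e_2$ and $\theta^*=ae_1+\frac{\bar a}2(e_3-e_2)$. We have $\langle\Sigma\theta^*,\psi\rangle_\Sigma=2\bar a$ and $\langle\Sigma\theta^*,\tilde\theta_0\rangle_\Sigma=a$. So at $a=0$, the parameter $\rho$ is positive and independent of $r$. It is continuous at $a=0$ uniformly in $m_0\in[0,\frac12]$. Fix a small $a>0$ for which $\rho\ge\rho_0>0$ for all $r$. Lemma~\ref{lem:compare} gives $\lambda\rho_*\ge\rho$.

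Let $\hat w=w/\|w\|$. By \eqref{eq:grad}, the flow is
\[
\dot p_1=-m'\hat w_1,\qquad \dot p_2=c-m'\hat w_2,\qquad \dot p_3=\dot p_2-\sqrt2\,f(2\sqrt2\,p_3),
\]
where $c=1/(2\sqrt\pi)$ and $m'=m'(\|w\|)\in[0,c]$. Since $0\le\dot p_2\le2c<\sqrt2f(2\sqrt2)$, the coordinate $p_2$ is nondecreasing and $p_3$ stays in $[0,1]$.

As long as $p_1\ge r/2$ and $p_2\le r$, we have $\|w\|\le3r$ and $\hat w_1\ge\frac16$. During this period,
\[
\dot p_2\ge m'(1-\hat w_2)\ge m'\hat w_1^2/2\ge|\dot p_1|/12 .
\]
So if $p_1$ ever falls to $r/2$, then $p_2\ge r/24$ from that time on. Thus $\|w\|\ge r/24$ at all times, and
\[
\cos_\Sigma(\theta,\theta^*)=\frac{ap_1+2\bar ap_3}{\|\theta\|_\Sigma}\le a+\frac{48}r .\qedhere
\]
\end{proof}

\end{document}
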